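# Exact Rates for Estimating the Loss of Arbitrary Estimators in Poisson, Uniform, and Log-Convex Location Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the realized quadratic loss of an arbitrary estimator of $k$ parameters can be estimated from the same $k$ independent observations. We treat Poisson observations with bounded means, uniform observations with bounded endpoints, and location models whose errors have a known log-convex density on the half-line and a finite sixth moment. For every measurable estimator within distance $O(\sqrt k)$ of the unbiased estimator, there exists a loss estimator with error $O(k^{7/8})$, uniformly in the parameter. The exponent is exact: for suitable estimators in this class, the minimax probability of an error exceeding any given $o(k^{7/8})$ tends to one. In the same models, the worst-case minimax error for a data-selected linear combination with unit coefficient vector is of exact order $k^{3/8}$. The average parameter in a data-selected group of at least $g$ coordinates is uniformly consistently estimable for every selection rule if and only if $g/k^{3/4}\to\infty$. The results follow from general upper and lower bounds for product experiments. The lower bound does not cover normal errors.

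## 1. INTRODUCTION

An estimate obtained by shrinkage, thresholding, or model selection is of limited use without an indication of its precision. Leeb and Pötscher (2006) showed how hard such an indication is to obtain. In a normal model of fixed dimension, neither the risk of the James–Stein estimator nor the distribution of Lasso-type or Hodges estimators can be estimated uniformly consistently. Shrinkage is used mainly when there are many parameters, however, and the procedures used in practice are often too complicated for a case-by-case analysis. This raises a general question. When the dimension $k$ is large, how accurately can the precision of an *arbitrary* estimator be assessed?

We measure precision by the realized quadratic loss, which is typically of order $k$. The classical way to estimate it is through an identity such as those of Stein (1981) and Hudson (1978); see Johnstone (1988) and Lele (1993). Bellec and Zhang (2021) determined the mean squared error of Stein's estimator in terms of the derivative of the procedure being assessed. Zhang (2005) studied sums in which each term depends on one observation and its own parameter. Neither approach bounds the error for all procedures. The coupled bootstrap of Oliveira, Lei, and Tibshirani (2021) needs no smoothness, but it is unbiased for the risk at an increased noise level. Related questions about the test error of learning algorithms are studied by Gastpar, Nachum, Shafer, and Weinberger (2023) and by Feldman, Kale, Raman, Talwar, and Tewari (2026).

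In this paper we find the exact order of the attainable accuracy in three models: Poisson, uniform, and location with one-sided log-convex errors. For estimators that move the unbiased estimator by $O(\sqrt k)$, the answer is $k^{7/8}$. At any larger order the worst-case minimax error probability tends to zero, and at any smaller order it tends to one. In particular, the loss per coordinate of every such estimator is uniformly consistently estimable.

The same analysis determines the price of inference after an arbitrary, known selection rule. Protecting against all normalized linear combinations simultaneously requires intervals whose length is of order $k^{1/2}$, as in Scheffé's method; see Berk, Brown, Buja, Zhang, and Zhao (2013). In our models, length of order $k^{3/8}$ suffices for any given rule, and some rules require it.

The closest earlier result known to us is Proposition 5.1 of Gao and Jiao (2026), obtained in a study of diffusion models. For normal errors, they show that the expected squared Frobenius norm of the posterior covariance matrix is of order $k^{3/2}$ under the worst prior. Our upper bound rests on a counterpart of their upper estimate. Their order is attained through an eigenvalue of order $k$ that occurs with probability of order $k^{-1/2}$. An event this rare has no bearing on inference at a fixed confidence level. Our main contribution is a prior under which a posterior spread of order $k^{3/8}$ is present with probability close to one. We know of no earlier matching lower bound of this kind.

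The construction requires that one distribution in the model, or one mixture, be a conditioned version of another. This fails for normal errors, and we do not determine the exponent in that case.

Section 2 states the results for the three models. Section 3 gives the general bounds from which they follow, and Section 4 concludes. Proofs are in the appendixes.

## 2. PERFORMANCE LIMITS IN THREE MODELS

### 2.1. The Models

We observe $X=(X_1,\dots,X_k)'$ with independent components. The law of $X_i$ depends on $\theta_i\in\Theta$ in one of the following ways, where $B>0$ is a fixed constant.

- **Model P.** $X_i$ is Poisson with mean $\theta_i$, and $\Theta=[0,B]$.
- **Model U.** $X_i$ is uniform on $(0,\theta_i)$, and $\Theta=(0,B]$.
- **Model L.** $X_i=\theta_i+\varepsilon_i$ and $\Theta=\mathbb R$. The errors have a known density $f$ that vanishes on $(-\infty,0]$, is positive and log-convex on $(0,\infty)$, and has a finite sixth moment.

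Model L includes exponential errors, gamma and Weibull errors with shape at most one, and Lomax (shifted Pareto) errors with tail index greater than six.

Let $\tilde\theta$ be the usual unbiased estimator, with components $X_i$, $2X_i$, and $X_i-E\varepsilon_i$, respectively. Estimators are arbitrary measurable functions of $X$. The norm is Euclidean, and suprema over $\theta$ extend over $\Theta^k$. The letter $C$ denotes constants that depend only on $B$ or $f$.

### 2.2. Estimation of the Loss

The loss of an estimator $\hat\theta$ is $L=\|\hat\theta-\theta\|^2$. Fix $\rho>0$, and let $\mathcal E_k$ be the set of all $\mathbb R^k$-valued estimators with $\|\hat\theta-\tilde\theta\|\le\rho\sqrt k$. Define

$$\Pi_k(\delta)=\sup_{\hat\theta\in\mathcal E_k}\ \inf_{\hat L}\ \sup_\theta P_\theta\big(|\hat L-L|>\delta\big).$$

The loss estimator $\hat L$ may thus be tailored to the procedure $\hat\theta$.

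**THEOREM 2.1.** *In each of Models P, U, and L, the following hold for every sequence $\delta_k>0$.*

*(i) For every $k$ and every estimator $\hat\theta$, whether or not it belongs to $\mathcal E_k$, there is an estimator $\hat L$ such that*

$$\sup_\theta E_\theta\,\frac{(\hat L-L)^2}{k+k^{3/4}\|\hat\theta-\tilde\theta\|^2}\le C. \tag{1}$$

*(ii) $\Pi_k(\delta_k)\to0$ if and only if $\delta_k/k^{7/8}\to\infty$.*

*(iii) If $\delta_k/k^{7/8}\to0$, then $\Pi_k(\delta_k)\to1$.*

**Remark 2.1 (The risk).** For $\hat\theta\in\mathcal E_k$, (1) gives

$$E_\theta(\hat L-E_\theta L)^2\le 2C(1+\rho^2)k^{7/4}+2\operatorname{Var}_\theta(L).$$

Hence the risk per coordinate is uniformly consistently estimable whenever $\sup_\theta\operatorname{Var}_\theta(L)=o(k^2)$. Our lower bounds concern the loss and not the risk.

### 2.3. Estimation of Selected Parameters

A *selection rule* is a measurable map $u$ from the sample space to the unit sphere of $\mathbb R^k$. The difficult part of the loss is the term $u(X)'\theta$ with $u$ proportional to $\hat\theta-\tilde\theta$. Such quantities are also the targets of inference after model selection. Put

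$$\Gamma_k(\delta)=\sup_u\ \inf_{\hat\varphi}\ \sup_\theta P_\theta\big(|\hat\varphi-u(X)'\theta|>\delta\big).$$

**THEOREM 2.2.** *In each of Models P, U, and L, the following hold for every sequence $\delta_k>0$.*

*(i) For every $k$ and every selection rule $u$, there is an estimator $\hat\varphi$ with $\sup_\theta E_\theta(\hat\varphi-u(X)'\theta)^2\le Ck^{3/4}$.*

*(ii) $\Gamma_k(\delta_k)\to0$ if and only if $\delta_k/k^{3/8}\to\infty$.*

*(iii) If $\delta_k/k^{3/8}\to0$, then $\Gamma_k(\delta_k)\to1$.*

At every fixed confidence level in $(0,1)$, the shortest fixed-length interval for $u(X)'\theta$ therefore has length of exact order $k^{3/8}$ under the worst rule. For averages over selected groups, the result takes the form of a threshold on the group size.

**THEOREM 2.3.** *Consider Model P, U, or L, and let $1\le g_k\le k$. The following are equivalent.*

*(a) For every sequence of measurable rules $G_k(X)\subseteq\{1,\dots,k\}$ with $|G_k(X)|\ge g_k$, there are estimators $\hat\varphi_k$ such that, for every $\delta>0$,*

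$$\sup_\theta P_\theta\Big(\Big|\hat\varphi_k-|G_k(X)|^{-1}\sum_{i\in G_k(X)}\theta_i\Big|>\delta\Big)\to0 .$$

*(b) $g_k/k^{3/4}\to\infty$.*

**Remark 2.2 (Difficult estimators occur near every estimator).** Let $\hat\theta$ be any estimator, let $\epsilon>0$, and let $\delta_k=o(k^{7/8})$. Choose rules $u$ for which the minimax error probability at accuracy $\delta_k/(2\epsilon\sqrt k)$ tends to one, as Theorem 2.2(iii) permits. The losses of the two estimators $\hat\theta\pm\epsilon\sqrt k\,u$ differ by $4\epsilon\sqrt k\,u'(\hat\theta-\theta)$. By the union bound, at least one of these losses has minimax error probability at least $1/2-o(1)$ at accuracy $\delta_k$.

## 3. SOME GENERAL UPPER AND LOWER BOUNDS

Let $\{P_\vartheta:\vartheta\in\Theta\}$, with $\Theta$ an interval, be the experiment for one coordinate. We assume that it has densities $p_\vartheta(x)$ with respect to a $\sigma$-finite measure that are jointly measurable and lower semicontinuous in $\vartheta$. Let $z(x,\vartheta)\ge0$ be measurable in $x$ and continuous in $\vartheta$. In the $k$-fold product experiment, write $z_i=z(X_i,\theta_i)$ and $Z=(z_1,\dots,z_k)'$. The target is $u(X)'Z$ for a selection rule $u$.

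### 3.1. An Upper Bound

The first condition says that a single observation can be perturbed in a way that is hard to detect and yet informative about $z$.

**Condition I.** There are a constant $K$, a measurable function $b\ge1$, and a Markov kernel not depending on $\vartheta$ that generates from a single observation $X$ a new observation $X^*$ and a weight $W\ge0$. For every $\vartheta$ there is a function $r_\vartheta$ such that, for all measurable $h\ge0$,

$$E_\vartheta h(X^*)=E_\vartheta[r_\vartheta(X)h(X)], \tag{2}$$

$$E_\vartheta[Wh(X^*)]=E_\vartheta[z(X,\vartheta)h(X)], \tag{3}$$

$$E_\vartheta[W^2h(X^*)]\le E_\vartheta[b(X)h(X)]. \tag{4}$$

Moreover, $E_\vartheta r_\vartheta(X)^2\le K$ and $E_\vartheta[b(X)^2z(X,\vartheta)^4]\le K$.

**LEMMA 3.1.** *Under Condition I, every finitely supported prior on $\Theta^k$ satisfies*

$$E\sum_{i,j}\operatorname{Cov}(z_i,z_j\mid X)^2\le 5Kk^{3/2}.$$

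The components of $\theta$ may be arbitrarily dependent under the prior. The proof bounds posterior covariances by the increase in Bayes risk caused by a small loss of information. This idea is familiar from Montanari (2008), where additional observations are supplied to the statistician. The next lemma is a version of the minimax theorem for a target that depends on the data.

**LEMMA 3.2.** *Let $u$ be a selection rule, and suppose that $E_\theta\|Z\|^2<\infty$ for all $\theta$. If $E\operatorname{Var}(u'Z\mid X)\le\kappa$ for every finitely supported prior, then some estimator $\hat\varphi$ satisfies $\sup_\theta E_\theta(\hat\varphi-u'Z)^2\le\kappa$.*

The variance $\operatorname{Var}(u'Z\mid X)$ is at most the Frobenius norm of the posterior covariance matrix. The two lemmas and Jensen's inequality therefore give the following.

**COROLLARY 3.3.** *Under Condition I, for every selection rule $u$ there is an estimator $\hat\varphi$ with $\sup_\theta E_\theta(\hat\varphi-u'Z)^2\le(5K)^{1/2}k^{3/4}$.*

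### 3.2. A Matching Lower Bound

**Condition II.** There are priors $\pi_0,\pi_1$ on $\Theta$ and a measurable set $\Omega_0$ with the following properties. Here $Q_a$ is the joint law of $(\vartheta,X)$ in one coordinate when $\vartheta\sim\pi_a$.

1. $0<Q_1(X\in\Omega_0)<1$.
2. $X$ has the same law under $Q_0$ as under $Q_1(\,\cdot\mid X\in\Omega_0)$.
3. Under these two laws, $z(X,\vartheta)$ has finite variances and different means, denoted by $\zeta_0$ and $\zeta_1$.

In Model P, for example, a zero count can come from a zero mean or from a positive mean. Below, $\Phi$ is the standard normal c.d.f.

**THEOREM 3.4.** *Suppose that Condition II holds.*

*(i) For every integer $H\ge8$ there is $c_H>0$ such that, for every $\tau>0$,*

$$\liminf_{k\to\infty}\ \sup_u\ \inf_{\hat\varphi}\ \sup_\theta P_\theta\big(|\hat\varphi-u'Z|>c_H\sqrt\tau\,k^{3/8}\big)\ \ge\ \Big(1-\frac4H\Big)\Big(2\Phi\Big(\frac{H^2}{2\tau^2}\Big)-1\Big). \tag{5}$$

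*(ii) There is $\delta>0$ such that, for every $\tau>0$,*

$$\liminf_{k\to\infty}\ \sup_G\ \inf_{\hat\varphi}\ \sup_\theta P_\theta\Big(\Big|\hat\varphi-|G|^{-1}\sum_{i\in G}z_i\Big|>\delta\Big)>0,$$

*where $G=G(X)$ ranges over rules that select at least $\tau k^{3/4}$ coordinates.*

The idea of the proof also explains the exponent. We draw $\theta_i$ from $\pi_1$ on a set $A$ and from $\pi_0$ elsewhere. The data reveal a random subset $S$ of $A$, and all candidates for $A$ that have the right size and contain $S$ are equally likely.

We take $A$ to be a leaf of a random tree in which each step deletes $t$ coordinates. The number of competitors of the true step then has a law that depends on the data only through $|S|$. This one number governs all levels, so we can prescribe the value of $|S|$ at which each level becomes ambiguous.

A level has a short list of several competitors for about $k/t$ consecutive values of $|S|$, and there is room for about $k/t$ levels. Together the levels cover the typical range of $|S|$ if $(k/t)^2$ is of order $\sqrt k$, that is, if $t$ is of order $k^{3/4}$. A rule that contrasts the competitors then has a target that is uncertain by about $\sqrt t=k^{3/8}$.

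The tree resembles a superposition code (Cover, 1972). That fluctuations of the likelihood blur the threshold of a random code is familiar from Polyanskiy, Poor, and Verdú (2010). Condition II makes these fluctuations common to all levels. We analyze the tree along its true path, in the manner of Lyons, Pemantle, and Peres (1995).

## 4. CONCLUSION

In the three models considered, the loss per coordinate of every estimator in $\mathcal E_k$ can be estimated uniformly consistently, and the worst-case rate is exactly $k^{-1/8}$. No smoothness or stability of the estimator is needed.

Three limitations should be kept in mind. First, the loss estimator is obtained from a minimax argument, and we give no efficient algorithm for it. Second, the estimators that attain the lower bound are constructed for that purpose, and particular procedures can admit much better rates. Third, Condition II fails for normal errors, because all normal location mixtures have positive densities. Whether the exponent $7/8$ is exact in that model remains open.

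## REFERENCES

Bellec, P.C. & C.-H. Zhang (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

Berk, R., L. Brown, A. Buja, K. Zhang, & L. Zhao (2013) Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Cover, T.M. (1972) Broadcast channels. *IEEE Transactions on Information Theory* 18, 2–14.

Feldman, V., S. Kale, V. Raman, K. Talwar, & A. Tewari (2026) A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, vol. 2, 2nd ed. Wiley.

Gao, Y. & Y. Jiao (2026) Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

Gastpar, M., I. Nachum, J. Shafer, & T. Weinberger (2023) Fantastic generalization measures are nowhere to be found. arXiv:2309.13658.

Hudson, H.M. (1978) A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics* 6, 473–484.

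Johnstone, I.M. (1988) On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV*, vol. 1, 361–379. Springer.

Kaluza, T. (1928) Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift* 28, 161–170.

Leeb, H. & B.M. Pötscher (2006) Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory* 22, 69–97.

Lele, C. (1993) Admissibility results in loss estimation. *Annals of Statistics* 21, 378–390.

Lyons, R., R. Pemantle, & Y. Peres (1995) Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability* 23, 1125–1138.

Montanari, A. (2008) Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 385–403.

Oliveira, N.L., J. Lei, & R.J. Tibshirani (2021) Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

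Polyanskiy, Y., H.V. Poor, & S. Verdú (2010) Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56, 2307–2359.

Stein, C.M. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Steutel, F.W. (1970) *Preservation of Infinite Divisibility under Mixing and Related Topics*. Mathematical Centre Tracts 33.

Zhang, C.-H. (2005) Estimation of sums of random variables: Examples and information bounds. *Annals of Statistics* 33, 2022–2041.

## APPENDIX A: Proofs for Section 2

The first lemma is classical in substance (Kaluza, 1928; Steutel, 1970). We include a proof of the version needed here.

**LEMMA A.1.** *Let $f$ be as in Model L, and let $\psi(y)=y$ or $\psi(y)=\mathbf 1\{y>1\}$. Then $\psi f=f*M$ almost everywhere for a finite nonnegative measure $M$ on $[0,\infty)$.*

**Proof.** Being log-convex and integrable, $f$ is continuous and nonincreasing on $(0,\infty)$. For $\epsilon>0$ and $n\ge0$, put $f_n=f((n+1)\epsilon)$ and $\psi_n=\psi((n+1)\epsilon)$. Define $M_n$ recursively by $\sum_{j\le n}M_jf_{n-j}=\psi_nf_n$. Then $M_0=\psi_0\ge0$, and for $n\ge1$,

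$$M_n\frac{f_0}{f_n}=\psi_n-\psi_{n-1}+\sum_{j<n}M_j\Big(\frac{f_{n-1-j}}{f_{n-1}}-\frac{f_{n-j}}{f_n}\Big).$$

The terms in parentheses are nonnegative by log-convexity, so $M_n\ge0$ by induction.

The measure with mass $M_j$ at $j\epsilon$ has Laplace transform

$$\frac{\epsilon\sum_n\psi_nf_ne^{-s(n+1)\epsilon}}{\epsilon\sum_nf_ne^{-s(n+1)\epsilon}},\qquad s>0 .$$

As $\epsilon\to0$, dominated convergence shows that this tends to the ratio of the Laplace transforms of $\psi f$ and $f$. By the extended continuity theorem (Feller, 1971, Sect. XIII.1), a finite pointwise limit on $(0,\infty)$ of Laplace transforms of nonnegative measures is the transform of a nonnegative measure $M$. Uniqueness of Laplace transforms gives $f*M=\psi f$ almost everywhere. The total mass of $M$ is $\int\psi f<\infty$. ∎

**LEMMA A.2.** *Conditions I and II hold in Models P and U with $z(x,\vartheta)=\vartheta$, and in Model L with $z(x,\vartheta)=\max(x-\vartheta,0)$.*

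**Proof.** The standing assumptions of Section 3 are immediate in each case.

*Model P.* Take $X^*=\max(X-1,0)$ and $W=X$. Then (2) holds with $r_\vartheta(x)=\vartheta/(x+1)+\mathbf 1\{x=0\}\le B+1$. The identity $E_\vartheta[Xh(X-1)]=\vartheta E_\vartheta h(X)$ gives (3). It also gives (4) with $b(x)=(1+B)(1+x)$. The moment bounds follow. For Condition II, let $\pi_0$ and $\pi_1$ be the point masses at $0$ and $B$, and let $\Omega_0=\{0\}$.

*Model U.* Take $W=2X$. With probability $1/2$ let $X^*=X$, and otherwise let $X^*$ be uniform on $(0,X)$. Then $r_\vartheta(x)=(1+\log(\vartheta/x))/2$, whose second moment is $5/4$. Fubini's theorem gives

$$E_\vartheta[Wh(X^*)]=\vartheta E_\vartheta h(X),\qquad E_\vartheta[W^2h(X^*)]=E_\vartheta[(X^2+\vartheta^2)h(X)].$$

Thus Condition I holds with $b=1+2B^2$. For Condition II, let $\pi_0$ and $\pi_1$ be the point masses at $B/2$ and $B$, and let $\Omega_0=(0,B/2)$.

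*Model L.* Here $z(X,\vartheta)=\varepsilon$ almost surely. Let $M$ be the measure of Lemma A.1 for $\psi(y)=y$. Since $\int\eta^2M(d\eta)\le\int y^3f(y)\,dy$, the number $c=\int(1+\eta)^2M(d\eta)$ is finite. Draw $\eta$ from $c^{-1}(1+\eta)^2M(d\eta)$, independently of $X$, and put

$$X^*=X+\eta,\qquad W=c(1+\eta)^{-2}.$$

For $y>0$ define the measure $M_y(d\eta)=f(y-\eta)f(y)^{-1}M(d\eta)$ on $[0,y)$. Its total mass is $y$ for almost every $y$. The joint law of $y=X^*-\vartheta$ and $\eta$ is

$$c^{-1}(1+\eta)^2M_y(d\eta)\,f(y)\,dy .$$

This proves (3). It also proves (2) with $r_\vartheta(\vartheta+y)\le y(1+y)^2/c$, which is square integrable by the sixth-moment assumption.

For $\eta<a\le y$, log-convexity gives $f(y-\eta)/f(y)\le f(a-\eta)/f(a)$. Hence $M_y([0,a))\le M_a([0,a))=a$ for almost every $a\le y$. For almost every $y$, the bound $M_y([0,a))\le a$ also holds for $a>y$, because the total mass is $y$. For these $y$,

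$$\int(1+\eta)^{-2}M_y(d\eta)=\int_0^\infty\frac{2M_y([0,a))}{(1+a)^3}\,da\le\int_0^\infty\frac{2a}{(1+a)^3}\,da=1 .$$

So (4) holds with $b=\max(c,1)$, and Condition I follows.

For Condition II, let $\pi_1$ be the point mass at $0$ and let $\Omega_0=(1,\infty)$. Let $\pi_0$ be the normalized measure of Lemma A.1 for $\psi(y)=\mathbf 1\{y>1\}$. The two laws of $X$ agree by that lemma, and $\zeta_0=E\varepsilon<E(\varepsilon\mid\varepsilon>1)=\zeta_1$. ∎

In all three models, $Z$ equals $\theta$ or $X-\theta$ almost surely. Estimating $u'Z$ and estimating $u'\theta$ are therefore the same problem, and likewise for group averages.

**Proof of Theorem 2.2.** Part (i) follows from Lemma A.2 and Corollary 3.3. Chebyshev's inequality then gives the "if" part of (ii).

Suppose that $\delta_k/k^{3/8}$ is bounded along a subsequence. Apply (5) with $H=8$ and with $\tau$ so large that $c_8\sqrt\tau$ exceeds the bound. Then $\Gamma_k(\delta_k)$ has a positive limit inferior along that subsequence, which proves the "only if" part.

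For (iii), apply (5) with $\tau=1$ and let $H\to\infty$. ∎

**Proof of Theorem 2.1.** Let $V$ be $\sum_iX_i$ in Model P, $\sum_iX_i^2$ in Model U, and $k\operatorname{Var}(\varepsilon_1)$ in Model L. Then $\Delta=\|\tilde\theta-\theta\|^2-V$ is a sum of $k$ independent centered variables with uniformly bounded variances. Thus $E_\theta\Delta^2\le Ck$.

Write $\hat\theta=\tilde\theta+au$, where $a=\|\hat\theta-\tilde\theta\|$ and $u$ is a selection rule. Then

$$L=V+\Delta+a^2+2a\,(u'\tilde\theta-u'\theta). \tag{A.1}$$

Take $\hat\varphi$ from Theorem 2.2(i) and set $\hat L=V+a^2+2a(u'\tilde\theta-\hat\varphi)$. The ratio in (1) is at most $2\Delta^2/k+8(\hat\varphi-u'\theta)^2/k^{3/4}$. This proves (i), and the "if" part of (ii) follows.

Conversely, given any $u$, consider $\hat\theta=\tilde\theta+\rho\sqrt k\,u\in\mathcal E_k$. By (A.1), every loss estimator $\hat L$ yields an estimator of $u'\theta$ with error at most $(|\hat L-L|+|\Delta|)/(2\rho\sqrt k)$. Chebyshev's inequality for $\Delta$ gives

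$$\Pi_k(\delta)\ \ge\ \Gamma_k\Big(\frac{\delta}{2\rho\sqrt k}+k^{1/4}\Big)-\frac{C}{4\rho^2\sqrt k}.$$

The remaining assertions now follow from Theorem 2.2(ii) and (iii). ∎

**Proof of Theorem 2.3.** Assume (b). Theorem 2.2(i) with $u=|G_k|^{-1/2}\mathbf 1_{G_k}$ gives an estimator of the group average with mean squared error at most $Ck^{3/4}/g_k\to0$. This proves (a).

If (b) fails, then $g_k\le\tau k^{3/4}$ along a subsequence, for some $\tau$. Along that subsequence, Theorem 3.4(ii) supplies rules for which (a) fails. ∎

## APPENDIX B: Proofs for Section 3

**Proof of Lemma 3.1.** Write

$$m_j(X)=E(z_j\mid X),\quad \xi_j=z_j-m_j(X),\quad c_{ij}=\operatorname{Cov}(z_i,z_j\mid X),$$

and put $b_j=b(X_j)$ and $r_i=r_{\theta_i}(X_i)$. Conditional expectation is a contraction in $L^4$, so $E[b_j^2\xi_j^4]\le16K$.

Generate $(X_i^*,W_i)$ from $X_i$ by independent randomization. Let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_i^*$. For $j\ne i$ put $D_{ij}=m_j(X)-m_j(X^{(i)})$, which is well defined almost surely by (2). Then

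$$z_j-m_j(X^{(i)})=\xi_j+D_{ij},\qquad E(\xi_j\mid X,X_i^*,W_i)=0. \tag{B.1}$$

Apply (2) conditionally on $\theta$ and on the observations other than $X_i$. This gives

$$E[b_j(\xi_j+D_{ij})^2]=E[r_ib_j\xi_j^2]<\infty .$$

In particular, $b_j^{1/2}D_{ij}$ is square integrable, and the cross term vanishes by (B.1). Hence

$$E[b_jD_{ij}^2]=E[(r_i-1)b_j\xi_j^2].$$

Given $\theta$, the variables $r_i-1$ are independent and centered, with variances at most $K$. The Cauchy–Schwarz inequality yields

$$\sum_j\sum_{i\ne j}E[b_jD_{ij}^2]=\sum_jE\Big[b_j\xi_j^2\sum_{i\ne j}(r_i-1)\Big]\le k\sqrt{16K}\sqrt{kK}=4Kk^{3/2}. \tag{B.2}$$

Now fix $i\ne j$ and $n\ge1$, and let

$$h(X)=c_{ij}\,\frac{b_j}{b_i}\,\mathbf 1\{|c_{ij}|+b_i+b_j\le n\}.$$

By (4), $W_ih(X^{(i)})$ is square integrable. Apply (3) conditionally, separately to positive and negative parts, and then use (B.1):

$$E[h(X)c_{ij}]=E[z_ih(X)\xi_j]=E[W_ih(X^{(i)})(\xi_j+D_{ij})]=E[W_ih(X^{(i)})D_{ij}].$$

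By the Cauchy–Schwarz inequality and (4), the square of the last expression is at most

$$E[h(X)^2b_i/b_j]\;E[b_jD_{ij}^2]=E[h(X)c_{ij}]\;E[b_jD_{ij}^2].$$

Letting $n\to\infty$ gives $E[c_{ij}^2b_j/b_i]\le E[b_jD_{ij}^2]$. Since $c_{ij}=c_{ji}$ and $b_j/b_i+b_i/b_j\ge2$, (B.2) shows that $\sum_{i\ne j}Ec_{ij}^2\le4Kk^{3/2}$. Finally, $Ec_{ii}^2\le Ez_i^4\le K$ for each $i$. ∎

**Proof of Lemma 3.2.** Let $\theta^1,\theta^2,\dots$ be dense in $\Theta^k$. Fix $n$, and consider the set of vectors in $\mathbb R^n$ that dominate, coordinatewise, the mean squared errors of some estimator at $\theta^1,\dots,\theta^n$. This set is nonempty and convex. If it did not meet $(-\infty,\kappa+1/n)^n$, a separating hyperplane would give a prior on these points with Bayes risk at least $\kappa+1/n$, contrary to assumption. So there is an estimator $\varphi_n$ with mean squared error less than $\kappa+1/n$ at $\theta^1,\dots,\theta^n$.

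For each $l$, the sequence $(\varphi_n)_{n\ge l}$ is bounded in $L^2(P_{\theta^l})$. A diagonal subsequence converges weakly in each of these spaces, say to $\varphi^{(l)}$. Apply Mazur's lemma in the direct sum of the first $n$ spaces. It gives a convex combination $\bar\varphi_n$ of $\varphi_n,\varphi_{n+1},\dots$ that lies within $2^{-n}$ of $\varphi^{(l)}$ in $L^2(P_{\theta^l})$ for all $l\le n$.

The sequence $\bar\varphi_n$ then converges $P_{\theta^l}$-almost surely for every $l$. Let $\hat\varphi$ be its limit where this exists and is finite, and zero elsewhere. By convexity and Fatou's lemma, $\hat\varphi$ has mean squared error at most $\kappa$ at every $\theta^l$. The mean squared error of a fixed estimator is lower semicontinuous in $\theta$, by Fatou's lemma and the standing assumptions. The bound therefore holds on all of $\Theta^k$. ∎

**Proof of Theorem 3.4.** Fix $H\ge8$ and $\tau>0$, and let $k$ be large. Put $p=Q_1(X\notin\Omega_0)$ and $\gamma=(1-p)/3$. Define

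$$t=\lceil\tau k^{3/4}\rceil,\qquad J=\lfloor k/(2t)\rfloor,\qquad d=\lceil k/t\rceil,$$

and, for $0\le l\le J$,

$$n_l=k-lt,\qquad s_l=\lfloor pn_J-JH^2d/2\rfloor+lH^2d .$$

Then $n_J\sim k/2$ and $s_J-s_0\sim H^2\sqrt k/(2\tau^2)$. For large $k$ we thus have $s_0\ge0$, $n_J-s_J\ge\gamma k$, and $1\le dt/k\le2$.

For $1\le l\le J$ and $s_0\le s\le s_J$, set

$$q_l(s)=\binom{n_{l-1}-s}{t}\Big/\binom{n_{l-1}}{t},\qquad N_l=\lceil1/q_l(s_l)\rceil,\qquad \lambda_l(s)=N_lq_l(s).$$

We have $1\le\lambda_l(s_l)\le2$ and $q_l(s+1)/q_l(s)=1-t/(n_{l-1}-s)$. The inequalities $x\le-\log(1-x)\le x/(1-x)$ give

$$\frac tk\le\log\frac{\lambda_l(s)}{\lambda_l(s+1)}\le\frac{t}{\gamma k},\qquad s_0\le s<s_J. \tag{B.3}$$

*Step 1: A random prior.* We construct a random tree $\mathcal T$ of depth $J$ whose nodes $v$ carry sets $A(v)$. The root carries $\{1,\dots,k\}$. Every node at level $l-1$ has $N_l$ ordered children. Each child $v$ independently deletes a uniformly distributed $t$-element subset $D(v)$ from the set of its parent. Sets at level $l$ therefore have $n_l$ elements.

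Given $\mathcal T$, choose a leaf uniformly at random and call its set $A$. The nodes on the path to this leaf are called *true*. Draw the $\theta_i$ independently, from $\pi_1$ for $i\in A$ and from $\pi_0$ for $i\notin A$, and then draw $X$.

Probabilities below refer to this entire construction, and both selection rules and estimators may depend on $\mathcal T$. There are only finitely many trees. Suppose that we prove a lower bound on the error probability for all such estimators. The same bound then holds for the Bayes error probability of at least one fixed tree, and hence for the minimax error probability of the rule belonging to that tree.

Let $S=\{i:X_i\notin\Omega_0\}$. Given the tree and the leaf, $S$ is a subset of $A$ that contains each element independently with probability $p$. We use the following facts.

- $|S|$ is binomial with parameters $n_J$ and $p$, independently of the tree and the leaf.
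- By Condition II, the conditional law of $X$ given the tree, the leaf, and $S$ depends only on $S$.
- Call a node $v$ *compatible* if $S\subseteq A(v)$. All leaf sets have the same size, so given $(\mathcal T,X)$ the true leaf is uniformly distributed over the compatible leaves.
- Given the true path, its sets, and $S$, the subtrees that branch off the true path are independent and are generated by the original mechanism. If $|S|=s\in[s_0,s_J]$, each level-$l$ child of a compatible node, other than the true child, is compatible with probability $q_l(s)$, independently of the others.

*Step 2: The ambiguous level.* Call $s$ *regular* if, for some $j=j(s)\in\{1,\dots,J\}$,

$$s_{j-1}+Hd\le s\le s_j-Hd .$$

The binomial probability function $\nu$ of $|S|$ is unimodal with maximum $O(k^{-1/2})$. Hence $\sum_s|\nu(s+1)-\nu(s)|=O(k^{-1/2})$. The numbers $\sum_{l=1}^J\nu(s_{l-1}+a)$, for $0\le a<H^2d$, therefore differ from one another by $O(k^{-1/2})$. Since $d=O(k^{1/4})$, it follows that

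$$P(|S|\text{ is regular})\ge(1-2/H)\,P(s_0\le|S|<s_J)-o(1).$$

The central limit theorem and $p(1-p)\le1/4$ now give

$$\liminf_{k\to\infty}P(|S|\text{ is regular})\ge\Big(1-\frac2H\Big)\Big(2\Phi\Big(\frac{H^2}{2\tau^2}\Big)-1\Big). \tag{B.4}$$

From now on we condition on $|S|=s$ for a regular $s$, and we write $q_l$ and $\lambda_l$ for their values at $s$. All $O$ and $o$ terms are uniform in regular $s$. By (B.3),

$$\sum_{l<j}\lambda_l\le2\sum_{i\ge0}e^{-H-iH^2}\le4e^{-H},\qquad \lambda_j\le2e^{2H^2/\gamma},\qquad \lambda_l\ge e^H\ \text{ for } l\ge j. \tag{B.5}$$

*Step 3: The true node at level $j$ cannot be identified.* Let $v^*$ be this node. For a node $v$ at level $j$, let $\ell_v$ be the number of compatible leaves in the subtree rooted at $v$. The posterior probability that $v^*=v$, given $(\mathcal T,X)$, is

$$\omega_v=\ell_v\Big/\sum_{v'}\ell_{v'} .$$

Put $\Lambda=\prod_{l>j}\lambda_l$, where an empty product equals one. Classify the leaves below $v^*$ by the level at which they leave the true path. Since $\lambda_l\ge2$ for $l>j$,

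$$E\ell_{v^*}\le1+\sum_{l>j}\prod_{i\ge l}\lambda_i\le2\Lambda .$$

For a sibling $v$ of $v^*$ we have $E\ell_v=q_j\Lambda$. Classifying ordered pairs of leaves by the level $l$ of their last common ancestor gives

$$E\ell_v^2\le q_j\sum_{l=j}^J\Big(\prod_{j<i\le l}\lambda_i\Big)\Big(\prod_{i>l}\lambda_i\Big)^2\le2q_j\Lambda^2 .$$

These formulas also hold conditionally on the true path, its sets, and $S$. Under that conditioning the siblings are independent.

Let $\lambda=(N_j-1)q_j$, so that $\lambda\ge e^H-1$. The sum of $\ell_v$ over the siblings of $v^*$ has mean $\lambda\Lambda$ and variance at most $2\lambda\Lambda^2$. It is therefore less than $\lambda\Lambda/2$ with probability at most $8/\lambda$. Consequently,

$$E\omega_{v^*}\le\frac8\lambda+\frac{2E\ell_{v^*}}{\lambda\Lambda}\le\frac{12}{e^H-1}. \tag{B.6}$$

Since $E\omega_{v^*}=E\sum_v\omega_v^2$, every guess $\hat v$ based on $(\mathcal T,X)$ satisfies

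$$P(\hat v=v^*)\le E\max_v\omega_v\le\Big(\frac{12}{e^H-1}\Big)^{1/2}. \tag{B.7}$$

*Step 4: The list of competitors.* Let $v_1,\dots,v_R$ be the compatible nodes at level $j$, in lexicographic order. Define $r^*$ by $v^*=v_{r^*}$. Put $\bar R=1+2He^{2H^2/\gamma}$, and let $F$ be the event that $R\le\bar R$ and exactly one node at level $j-1$ is compatible. This event is determined by $(\mathcal T,S)$.

A second compatible node at level $j-1$ can exist only if some true node at a level $l<j$ has a compatible sibling. The expected number of compatible siblings of the true node at level $l$ is at most $\lambda_l$. By (B.5) and Markov's inequality,

$$P(F^c)\le4e^{-H}+1/H. \tag{B.8}$$

Next, condition on the true path, its sets, and $S$, and on a given sibling $v$ of $v^*$ being compatible. Then $D(v)$ is a uniform $t$-element subset of the parent's set with $S$ removed. Hence $|D(v)\setminus A|$ is hypergeometric, with variance at most $t$ and mean $\beta t$, where

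$$\beta=\frac{n_{j-1}-n_J}{n_{j-1}-s},\qquad 1-\beta=\frac{n_J-s}{n_{j-1}-s}\ge\gamma .$$

The expected number of compatible siblings that deviate from this mean by more than $t^{2/3}$ is at most $\lambda_jt^{-1/3}=o(1)$. On $F$, outside an event of probability $o(1)$, we thus have

$$|D(v_{r^*})\setminus A|=t,\qquad \big||D(v_r)\setminus A|-\beta t\big|\le t^{2/3}\quad\text{for } r\ne r^* . \tag{B.9}$$

Finally, given the tree, the leaf, and $S$, the variables $z_i$ with $i\notin S$ are independent and have bounded variances. Their mean is $\zeta_0$ for $i\notin A$ and $\zeta_1$ for $i\in A$. So every unit vector $u$ that is determined by $(\mathcal T,S)$ and vanishes on $S$ satisfies

$$u'Z=\zeta_1\sum_iu_i+(\zeta_0-\zeta_1)\sum_{i\notin A}u_i+\chi,\qquad E\chi^2=O(1). \tag{B.10}$$

In particular, $|\chi|\le t^{1/6}$ with probability $1-o(1)$.

*Step 5: Proof of (i).* Define

$$w=\sum_{r=1}^Rr\,\mathbf 1_{D(v_r)},\qquad u=w/\|w\| .$$

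For data such that $|S|$ is not regular or the list is empty, let $u$ be a fixed unit vector. For each tree, this defines a selection rule on the whole sample space. Under the present conditioning, $u$ vanishes on $S$, and $\|w\|\le\bar R^2\sqrt t$ on $F$.

Put $Y=\sum_{i\notin A}w_i$. On $F$, relation (B.9) implies

$$Y=\beta t\,R(R+1)/2+(1-\beta)\,t\,r^*+O(t^{2/3}). \tag{B.11}$$

Let $c_H=\gamma|\zeta_0-\zeta_1|/(4\bar R^2)$, which does not depend on $\tau$. Given an estimator $\hat\varphi$, define

$$\hat Y=\|w\|\,\frac{\hat\varphi-\zeta_1\sum_iu_i}{\zeta_0-\zeta_1}.$$

Let $\hat r$ be an element of $\{1,\dots,R\}$ nearest to

$$\frac{\hat Y-\beta t\,R(R+1)/2}{(1-\beta)t}.$$

Then $\hat r$ is a function of $(\mathcal T,X)$.

Suppose that $F$ and (B.9) hold, that $|\chi|\le t^{1/6}$, and that $|\hat\varphi-u'Z|\le c_H\sqrt t$. By (B.10), $|\hat Y-Y|\le\gamma t/4+O(t^{2/3})$. By (B.11) and $1-\beta\ge\gamma$, this forces $\hat r=r^*$ for large $k$. Combining this with (B.7) and (B.8), and using $H\ge8$, we obtain

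$$P\big(|\hat\varphi-u'Z|\le c_H\sqrt t\,\big)\le\Big(\frac{12}{e^H-1}\Big)^{1/2}+4e^{-H}+\frac1H+o(1)\le\frac2H+o(1).$$

The $o(1)$ term does not depend on $\hat\varphi$. Now sum over regular $s$ and use (B.4). Since $\sqrt t\ge\sqrt\tau\,k^{3/8}$ and $(1-2/H)^2\ge1-4/H$, this proves (5).

*Step 6: Proof of (ii).* Take $H=8$ and $G=D(v_1)$. For data such that $|S|$ is not regular or the list is empty, let $G=\{1,\dots,k\}$. Then $|G|\ge t\ge\tau k^{3/4}$.

Apply (B.10) with $u=t^{-1/2}\mathbf 1_G$, together with (B.9). On $F$, outside an event of probability $o(1)$,

$$\frac1{|G|}\sum_{i\in G}z_i=\zeta_0+(1-\beta)(\zeta_1-\zeta_0)\,\mathbf 1\{r^*\ne1\}+O(t^{-1/3}).$$

Put $\delta=\gamma|\zeta_0-\zeta_1|/3$. Given an estimator $\hat\varphi$, declare $r^*=1$ when $|\hat\varphi-\zeta_0|\le3\delta/2$. On the event just described, and for large $k$, this test is correct whenever $\hat\varphi$ is within $\delta$ of the group average.

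On the other hand, for any test based on $(\mathcal T,X)$, the probability that $F$ occurs and the test errs is at least

$$E\big[\mathbf 1_F\min(\omega_{v_1},1-\omega_{v_1})\big]\ \ge\ E\big[\mathbf 1_F\,\omega_{v_1}\mathbf 1\{\omega_{v_1}\le\tfrac12\}\big]\ =\ P\big(F,\ r^*=1,\ \omega_{v^*}\le\tfrac12\big).$$

The construction is invariant under permutations of the children, with their subtrees, of the true node at level $j-1$. Such permutations leave $F$, $R$, and $\omega_{v^*}$ unchanged. Conditionally on $F$, $R$, and $\omega_{v^*}$, the rank $r^*$ is therefore uniform on $\{1,\dots,R\}$. By (B.6), (B.8), and Markov's inequality, the last probability is at least

$$\frac1{\bar R}\Big(1-4e^{-8}-\frac18-\frac{24}{e^8-1}\Big)\ge\frac1{2\bar R}.$$

Thus $\hat\varphi$ misses the group average by more than $\delta$ with conditional probability at least $1/(2\bar R)-o(1)$. Summing over regular $s$ and using (B.4) completes the proof. ∎
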